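# THE PRICE OF CAUSALITY FOR PASS@K: EXACT WORST CASE AND GUARANTEED GAIN

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Coordinating several answers from a language model can raise the chance that one of them is correct. A weak requirement on such coordination preserves the distribution of each complete answer. A strong requirement also preserves next-token probabilities given the earlier tokens of the whole batch. A recent example shows that the strong requirement can lower the best attainable success from 1 to 17/20. We determine how large the loss can be when the sampler knows the success rule. For $K$ answers of $T$ tokens, generated in synchronous rounds by possibly different decoders, the worst ratio of the strong optimum to the weak optimum is exactly $1-(1-1/n)^n$, where $n=\min\{K,T\}$. One coupling guarantees this ratio for all nonnegative, nondecreasing concave rewards of the number of correct answers. We then consider answers that share a decoder and success rule, with expected number correct $\lambda$. For $\lambda\le1$, the worst-case advantage of the best strong coupling over independent sampling is of order $\lambda^2/T$, uniformly in $K\ge2$. For fixed $\lambda>0$, it is asymptotic to $\lambda^2e^{-\lambda}/(2T)$ as $K$ and $T$ both grow. For a shared two-step decoder we find the exact worst ratio at every $K$. With two answers, it is $2\sqrt2-2$.

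## 1 INTRODUCTION

A batch of $K$ answers passes when it contains a correct one. Suppose each answer is correct with probability $1/K$. A sampler that preserves only the distribution of each answer can make the successes disjoint, so the batch always passes. Independent and identically distributed (IID) sampling passes with probability

$$\rho_K=1-(1-1/K)^K,$$

which decreases to $1-1/e$.

Anonymous (2026) introduces a requirement between these two extremes. Under this *strong contract*, each next token must keep its base distribution even after the earlier tokens of all answers are observed. That paper gives a two-step decoder whose optimal pass@2 falls from $1$ to $17/20$. Its search over 20,000 two-step decoders finds gaps of up to $0.158$. We ask how far the separation can be pushed, for every batch size and length.

Independent sampling satisfies the strong contract, so the ratio of the two optima is always at least $\rho_K$. Our first result is that it is also at least $\rho_T$, however large the batch and however different the decoders. The larger of these two numbers is the exact worst case. The proof constructs a sampler that balances the answers against one another in each round, leaving only one answer's fluctuation uncompensated.

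The decoders that attain this worst case differ across answers and leave nothing to coordinate. Our second result shows that a shared decoder with uncertain success always leaves something. When at most one correct answer is expected, the guaranteed gain over IID has order $1/T$, and we find its sharp constant for large batches and long answers. A decoder that emits independent biased bits is asymptotically the hardest case. Table 1 collects the resulting ratios.

**Table 1:** Worst ratio of optimal strong pass@K to optimal weak pass@K. "Shared" means that all answers use one decoder and one success rule.

| Decoders | Range | Worst ratio |
|---|---|---|
| Arbitrary | all $K,T$ | $\rho_{\min\{K,T\}}$ |
| Shared | $T=2$, all $K\ge2$ | $1-\big(1+\sqrt{K/(K-1)}\big)^{-2}$ |
| Shared | $T$ fixed, $K\to\infty$ | tends to $\rho_T$ |
| Shared | $K$ fixed, $T\to\infty$ | tends to $\rho_K$ |
| Shared | $K,T\to\infty$ | $1-\frac1e+\frac{1+o(1)}{2e}\big(\frac1K+\frac1T\big)$ |

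**Related work.** Arithmetic Sampling and QuasiMoTTo preserve complete-answer distributions (Vilnis et al., 2023; Li et al., 2026). The two contracts and the strict gap are due to Anonymous (2026). The strong contract is the multicausal transport constraint (Backhoff et al., 2017; Acciaio et al., 2025b). Sharp dependence on the horizon is known for adapted total variation (Acciaio et al., 2025a; Beiglböck & Zona, 2025), which concerns agreement of two whole paths. The bound $\rho_K$ is the classical correlation gap (Agrawal et al., 2012; Yan, 2011). The constant $\rho_T$ also arises in a different problem, online matching with $T$ batches (Feng & Niazadeh, 2021). A two-process version of the staggered example in Section 2.2 appears in *Which Repairs Would Have Failed?* (2027, Appendix D.1).

Our one-round sampler uses pivotal sampling and pipage rounding (Deville & Tillé, 1998; Calinescu et al., 2011). Analyzing such rounding through a potential function follows Harvey & Olver (2014). The shared-decoder proof adapts the square-root induction of Bobkov (1997) and uses densities of Sarmanov type (Lee, 1996). To our knowledge, the horizon-dependent guarantees below are new.

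## 2 THE EXACT COST OF THE STRONG CONTRACT

The worst-case cost depends only on the smaller of the batch size and the horizon. We fix the model, state the result, and describe the sampler behind it.

### 2.1 Contracts and success values

There are $K\ge2$ generations, called *lanes*, and $T\ge1$ rounds. The token alphabet is finite. Lane $r$ produces a path $X^r_{1:T}$ with base law $P_r$ and next-token conditionals $q_{r,t}$. Its success indicator $S_r\in\{0,1\}$ is a function of that path. Write

$$s_r=\mathbb E S_r,\qquad N=\sum_rS_r,\qquad \lambda=\sum_rs_r,\qquad Q=\bigotimes_rP_r .$$

A *weak coupling* is any joint law with marginals $P_r$. Let $\mathcal F_t$ record all tokens through round $t$. A *strong coupling* satisfies

$$\mathbb P(X^r_t\in\cdot\mid\mathcal F_{t-1})=q_{r,t}(\cdot\mid X^r_{<t})\qquad\text{for all }r,t. \tag{1}$$

Strong couplings are exactly the laws obtained by choosing, at each joint history, a coupling of the $K$ next-token conditionals. Each is also a weak coupling.

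Let $W$ and $C$ be the largest values of $\mathbb P(N\ge1)$ over weak and strong couplings. The weak optimum is $W=\min\{1,\lambda\}$ (Anonymous, 2026, Proposition 4).

A *count reward* is a nondecreasing function $\phi$ on $\{0,\dots,K\}$ with $\phi(0)=0$ and nonincreasing increments. Let $W_\phi$ be the weak optimum of $\mathbb E\phi(N)$.

Our samplers use each lane's *success value*

$$M^r_t=P_r(S_r=1\mid X^r_{1:t}).$$

It starts at $s_r$ and ends at $S_r$.

### 2.2 Lanes and rounds play the same role

Here is a hard instance. Let $n=\min\{K,T\}$. Lane $r\le n$ flips a single coin in round $r$, and the remaining lanes always fail. Equation (1) forces the coins to be independent. The theorem shows that no instance is harder, although general decoders can reveal information in every lane in every round.

**Theorem 1 (Exact price of causality).** *Let $n=\min\{K,T\}$, and allow the lanes to have different decoders and success rules.*

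*(i) Batch success. Every instance satisfies*

$$C\ \ge\ 1-(1-\lambda/n)_+^{\,n}. \tag{2}$$

*For every $\lambda\in[0,K]$, some instance with binary tokens attains equality. Consequently, the minimum of $C/W$ over instances with $\lambda>0$ is $\rho_n$.*

*(ii) Count rewards. Every instance has a single strong coupling for which $\mathbb E\phi(N)\ge\rho_nW_\phi$ holds for all count rewards $\phi$.*

The sampler moves the success values in opposing pairs while preserving a weighted sum. It continues until at most one lane's next value is undecided. We track a product of log-concave functions of the values, chosen to equal the failure indicator after the last round. The opposing moves never increase this product. The undecided lane increases its expectation by at most a fixed factor, which is paid once per round. Appendices A.1–A.3 give the proof.

Only the individual values $M^r_t$ enter this construction. It avoids the dynamic program over joint histories that computes $C$ itself.

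The theorem also covers a contract imposed on blocks of tokens, since a block can be treated as one token. In that case $T$ is the number of blocks.

## 3 LANES THAT SHARE A DECODER

A shared decoder rules out the staggered example. We show that the ratio can still approach the same limits, and we determine how quickly.

In this section all lanes have the same base law and success rule. Write $s$ for their success probability and $f=1-s$, so that $\lambda=Ks$. Define

$$\Gamma_{K,T}(s)=\inf\big\{C-(1-f^K)\big\},\qquad R_{K,T}=\inf C/W .$$

The first infimum is over shared instances with success probability $s$. It is the gain over IID that can always be attained. The second is over all shared instances with $s>0$.

### 3.1 A decoder that resists coordination

The *hazard decoder* emits $T$ independent bits, each equal to one with probability $p=1-f^{1/T}$. It succeeds if any bit is one. A strong coupling can separate successes within a round, but it cannot separate successes in different rounds.

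**Proposition 1 (Hazard decoder).** *For this decoder, $C=1-(1-Kp)_+^T$. Its gain over IID is at most $\binom K2s^2/T$.*

With token zero ordered first, the successful arithmetic codes form the interval $[f,1)$. At $s=1/K$, this is exactly the last of $K$ equal strata. Drawing one code from each stratum therefore passes with certainty, while every strong coupling is within $1/(2T)$ of IID.

### 3.2 Some gain is always available

One might expect an elaborate decoder to do worse than the hazard decoder. For example, its early tokens could determine the rounds in which later information arrives, so that different lanes are rarely informative together. Such designs cannot change the order of the gain when $\lambda\le1$. For large $K$ and $T$, they cannot change its leading constant.

**Theorem 2 (Guaranteed gain for a shared decoder).**

*(i) Finite bounds. For all $K\ge2$, $T\ge1$ and $0<s<1$,*

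$$\frac{(1-f^{\lfloor K/2\rfloor})^2f^K}{T}\ \le\ \Gamma_{K,T}(s)\ \le\ \binom K2\frac{s^2}{T}. \tag{3}$$

*In particular, $\lambda^2/(64T)\le\Gamma_{K,T}(s)\le\lambda^2/(2T)$ whenever $\lambda\le1$.*

*(ii) Sharp constant. If $K,T\to\infty$ at any relative rate and $Ks\to\lambda_0\in(0,\infty)$, then*

$$T\,\Gamma_{K,T}(s)\ \longrightarrow\ \tfrac12\lambda_0^2e^{-\lambda_0}. \tag{4}$$

*(iii) Worst ratio. As $K,T\to\infty$,*

$$R_{K,T}=\rho_K+\frac{1+o(1)}{2eT}. \tag{5}$$

*For fixed $T$, $R_{K,T}\to\rho_T$ as $K\to\infty$. For fixed $K$, $R_{K,T}\to\rho_K$ as $T\to\infty$.*

For two lanes, Eq. (3) reads $s^2(1-s)^2/T\le\Gamma_{2,T}(s)\le s^2/T$. The two sides agree to leading order as $s\to0$, at every horizon.

Since $\rho_K=1-1/e+(1+o(1))/(2eK)$, Eq. (5) gives the last row of Table 1. With arbitrary decoders, the excess over $1-1/e$ is governed by the larger of $1/K$ and $1/T$. With a shared decoder, it is governed by their sum.

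The lower bounds assign each lane a centered score in every round. The squared scores sum to at most one on every path, and the total score is correlated with success. We then reduce the probability of batches whose scores align. Each round contributes the square of its covariance with success, and Cauchy–Schwarz gives the factor $1/T$. Appendices A.5–A.7 carry this out.

### 3.3 Exact two-step values

With two steps, the hazard decoder is exactly the worst shared decoder for every batch size.

**Proposition 2 (Two steps).** *For every $K\ge2$,*

$$R_{K,2}=1-\Big(1+\sqrt{K/(K-1)}\Big)^{-2}.$$

*The hazard decoder with $s=1/K$ attains this value.*

Thus $17/20$ in Proposition 1 of Anonymous (2026) can be lowered to $2\sqrt2-2\approx0.828$, and no further. The largest gap $W-C$ for two lanes sharing a two-step decoder is $3-2\sqrt2\approx0.172$.

## 4 LIMITATIONS

The positive results concern samplers that know the success rule and exact success values. They describe what the strong contract permits and do not supply a sampler for a deployed language model. The hard instances constrain every strong sampler, informed or not.

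Rounds are synchronous, and rewards depend only on the success count. For shared decoders, we do not determine $R_{K,T}$ exactly when $T\ge3$. We also do not determine the leading constant of $\Gamma_{K,T}(s)$ as $T\to\infty$ with $K$ and $s$ fixed.

## 5 CONCLUSION

With arbitrary decoders, the worst-case fraction of optimal batch success that survives the strong contract is $\rho_{\min\{K,T\}}$. With a shared decoder and at most one expected success, the worst-case gain over independent sampling has order $\lambda^2/T$. Long answers can therefore erase almost all the benefit of strong coordination, and these bounds give the rate at which that can happen.

## A PROOFS

We first construct the balanced sampler and prove Theorem 1. We then analyze the hazard decoder and prove the matching bounds for shared decoders. Histories and tokens of zero base probability are omitted throughout.

### A.1 Balancing one round

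A round can be sampled so that a prescribed weighted sum of values is preserved until only one lane remains undecided.

For a count reward $\phi$ and $m\in[0,1]^K$, let $\Phi(m)$ be the expectation of $\phi$ applied to a sum of independent Bernoulli variables with means $m_r$.

**Lemma 1 (Balanced round).** *Let $\nu_r$ be finitely supported laws on $[0,1]$ with means $m_r$, and let $w_r>0$. There are random vectors $\xi,x\in[0,1]^K$ and a random index $I$ such that $x_r\sim\nu_r$ for all $r$, and:*

*(a) $\sum_rw_r\xi_r=\sum_rw_rm_r$;*

*(b) $x_r=\xi_r$ for $r\ne I$, and $\mathbb E[x_I\mid\xi,I]=\xi_I$;*

*(c) $\mathbb E\Phi(x)\ge\Phi(m)$ for every count reward.*

*Proof.* **Reduction to two points.** A finitely supported law with mean $m$ is a mixture of laws with mean $m$ and at most two atoms. To see this, choose atoms on opposite sides of $m$ and subtract the largest possible multiple of the mean-$m$ law on those atoms. This removes an atom and preserves the mean of the remainder, so the procedure terminates.

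Draw such a component for each $\nu_r$, and denote its atoms by $a_r\le b_r$.

**Opposing moves.** Start with $\xi=m$. Suppose two coordinates $i,j$ lie strictly inside their intervals $[a_i,b_i]$ and $[a_j,b_j]$. Consider the maximal segment through $\xi$ in direction $e_i/w_i-e_j/w_j$ that stays in $\prod_r[a_r,b_r]$. Move to one of its two ends, with probabilities that preserve the mean.

Each move preserves the weighted sum and sends another coordinate to an endpoint. Stop when at most one coordinate is interior. Call it $I$, taking $I=1$ if there is none. Obtain $x$ by rounding that coordinate to an endpoint, again preserving its mean.

Given the components, $x_r$ lies in $\{a_r,b_r\}$ and has mean $m_r$. It therefore has the law of its component. This proves $x_r\sim\nu_r$, (a), and (b).

**Rewards.** The function $\Phi$ is affine in each coordinate. Its mixed partial derivatives are expected second differences of $\phi$, so they are nonpositive. Hence $\Phi$ is convex along each direction $e_i/w_i-e_j/w_j$. No step decreases its expectation, which proves (c). □

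At a joint history before round $t$, apply Lemma 1 to the conditional laws of the $M^r_t$. Their means are $m_r=M^r_{t-1}$, and the weights may depend on the history. Then draw lane $r$'s token from $q_{r,t}$ conditioned on producing value $x_r$. Each token has its required conditional law, so the resulting *balanced coupling* is strong.

Iterating (c) shows that every balanced coupling satisfies

$$\mathbb E\phi(N)\ \ge\ \mathbb E_Q\phi(N)\qquad\text{for every count reward }\phi. \tag{6}$$

### A.2 The exact bound on batch success

We choose the weights to match the logarithmic slope of a product potential.

*Proof of Theorem 1(i).* Equation (6) and the arithmetic–geometric mean inequality give $\mathbb P(N=0)\le(1-\lambda/K)^K$ for any balanced coupling. It remains to choose weights for which

$$\mathbb P(N=0)\le(1-\lambda/T)_+^T.$$

The case $\lambda=0$ is trivial.

**The case $\lambda\ge T$.** Use unit weights. In each round, $\sum_rM^r_t$ changes by $x_I-\xi_I$. This exceeds $-1$, because $\xi_I=1$ forces $x_I=1$. Thus $N>\lambda-T\ge0$.

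**The potential.** Suppose $0<\lambda<T$, and set $\theta=\lambda/T$. For $0\le y<1$, define

$$w(y)=\frac1{1-\max\{y,\theta\}},\qquad g(y)=\exp\Big(-\int_0^yw\Big).$$

Set $g(1)=0$ and $c=(1-\theta)e^{\theta/(1-\theta)}$.

Since $w(y)\ge1/(1-y)$, the ratio $g(y)/(1-y)$ is nonincreasing. It equals $1$ at zero and $1/c$ on $[\theta,1)$. Hence, on $[0,1]$,

$$g(y)\le1-y\le c\,g(y). \tag{7}$$

Since $w$ is nondecreasing,

$$g(y)\le g(m)\,e^{-w(m)(y-m)}\qquad(0\le m<1,\ 0\le y\le1). \tag{8}$$

**One round.** If all current values $m_r$ are below one, use weights $w_r=w(m_r)$. Lemma 1(b) and Eq. (7) give

$$\mathbb E\Big[\prod_rg(x_r)\,\Big|\,\xi,I\Big]\le(1-\xi_I)\prod_{r\ne I}g(\xi_r)\le c\prod_rg(\xi_r).$$

Equation (8) and Lemma 1(a) give $\prod_rg(\xi_r)\le\prod_rg(m_r)$.

If some $m_r=1$, use unit weights. The product is then zero both before and after the round. In either case, the conditional expectation of the product grows by at most the factor $c$.

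**All rounds.** Because $g(0)=1$ and $g(1)=0$, the final product is $\mathbf 1\{N=0\}$. Equation (8) at $m=0$ now yields

$$\mathbb P(N=0)\le c^T\prod_rg(s_r)\le c^Te^{-\lambda/(1-\theta)}=(1-\theta)^T .$$

This proves Eq. (2).

**Sharpness.** For $\lambda>n$, Eq. (2) forces $C=1$, so every instance attains equality.

For $\lambda\le n$, let lane $r\le n$ emit a one in round $r$ with probability $\lambda/n$. All other tokens are zero. A lane succeeds when it emits a one. By Eq. (1), $S_r$ is independent of $\mathcal F_{r-1}$, which determines $S_1,\dots,S_{r-1}$. Every strong coupling therefore fails with probability $(1-\lambda/n)^n$.

Finally, the right side of Eq. (2) is concave and nondecreasing in $\lambda$. It vanishes at zero and equals $\rho_n$ at one. It is therefore at least $\rho_n\min\{1,\lambda\}$, with equality at $\lambda=1$. □

### A.3 Count rewards

It suffices to control capped counts. For $n\ge3$, caps above one already have enough slack under independent sampling.

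*Proof of Theorem 1(ii).* Every count reward has the form $\phi(j)=\sum_{k=1}^K\beta_k\min\{j,k\}$ with $\beta_k\ge0$. Jensen's inequality gives $W_\phi\le\sum_k\beta_k\min\{\lambda,k\}$. We need one coupling for which

$$\mathbb E\min\{N,k\}\ge\rho_n\min\{\lambda,k\}\qquad(1\le k\le K). \tag{9}$$

**At least three rounds.** Use the coupling of Appendix A.2, which handles $k=1$. If $K=2$, the remaining case follows from $\min\{N,2\}=N$.

Otherwise $n\ge3$, and we use the standard Poisson comparison (cf. Yan, 2011). Let $k\ge2$. A concave function on the nonnegative integers lies below the line through its values at $0$ and $1$. Replacing an independent Bernoulli summand by a Poisson variable of the same mean therefore cannot increase a concave expectation. By Eq. (6),

$$\mathbb E\min\{N,k\}\ge\mathbb E\min\{\mathrm{Poi}(\lambda),k\}.$$

The right side is concave and nondecreasing in $\lambda$, since its derivative is $\mathbb P(\mathrm{Poi}(\lambda)<k)$. It vanishes at zero and equals $k(1-e^{-k}k^k/k!)$ at $\lambda=k$. The sequence $e^{-k}k^k/k!$ decreases. The right side is therefore at least $(1-2e^{-2})\min\{\lambda,k\}$. Equation (9) follows because $1-2e^{-2}>19/27=\rho_3\ge\rho_n$.

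**One or two rounds.** Use unit weights. In the last round, all coordinates of $\xi$ except possibly one lie in $\{0,1\}$. Thus $N$ is the floor or ceiling of $\Sigma=\sum_rM^r_{T-1}$, with conditional mean $\Sigma$. It follows that

$$\mathbb E[\min\{N,k\}\mid\mathcal F_{T-1}]=\min\{\Sigma,k\}. \tag{10}$$

This settles $T=1$.

For $T=2$, condition on the first round's $(\xi,I)$ and put $u=\xi_I$. Then $\Sigma=\lambda-u+x_I$, where $x_I\in[0,1]$ has mean $u$ and $u\le\lambda$. A convex function of $x_I$ has its largest expectation when $x_I$ is Bernoulli.

If $\lambda\le1$, the loss $\lambda-\mathbb E\min\{\Sigma,k\}$ is at most

$$\mathbb E(\Sigma-1)_+\le u(\lambda-u)\le\lambda/4.$$

If $\lambda>1$, the loss $\min\{\lambda,k\}-\mathbb E\min\{\Sigma,k\}$ is at most

$$\mathbb E(\lambda-\Sigma)_+\le u(1-u)\le1/4.$$

Both cases give Eq. (9) with $\rho_2=3/4$. □

### A.4 The hazard decoder

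The union bound applies separately in each round.

*Proof of Proposition 1.* At any joint history, Eq. (1) bounds the probability that some lane emits a one by $\min\{1,Kp\}$. Laying $K$ arcs of length $p$ end to end on a unit circle attains this bound. The optimal failure probability is therefore $(1-Kp)_+^T$.

Bonferroni's inequality gives $0\le(1-p)^K-(1-Kp)_+\le\binom K2p^2$. Hence

$$(1-p)^{KT}-(1-Kp)_+^T\le T(1-p)^{K(T-1)}\binom K2p^2\le\binom K2\frac{s^2}{T}.$$

The last step uses $K\ge2$ and $s\ge Tp(1-p)^{T-1}$. □

### A.5 Scores with a pathwise budget

Every decoder has centered scores that correlate with success and have bounded total squared size. In this subsection we consider one lane and omit its index.

**Lemma 2 (Scores).** *Fix $0<\eta\le1/2$. There are martingale differences $d_1,\dots,d_T$, adapted to the lane's tokens, such that $\sum_td_t^2\le1$ on every path and the numbers $\alpha_t=\mathbb E[d_tS]$ satisfy*

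$$\alpha_t\ge\frac\eta2\,\mathbb Ed_t^2,\qquad\sum_t\alpha_t\ge(1-\eta)\,s(1-s). \tag{11}$$

*Proof.* **A pointwise inequality.** Put $\kappa=1-\eta$. For $a,y\in[0,1]$, define

$$H(y)=\kappa\big(y(1-y)+\eta\big),\qquad D_a(y)=\sqrt{(y-a)^2+H(y)^2}.$$

Note that $D_a\ge H\ge\eta/2$. The tangent line to $H$ at $a$ is $\ell_a(y)=H(y)+\kappa(y-a)^2$.

We claim that $D_a\ge\ell_a$. After squaring, it suffices to check

$$\kappa^2\big(2y(1-y)+(y-a)^2+2\eta\big)\le1.$$

With $z=\max\{y,1-y\}$, we have $2y(1-y)+(y-a)^2\le2z(1-z)+z^2\le1$. Also $(1-\eta)^2(1+2\eta)\le1$. This proves the claim.

**One round.** Fix a prefix with value $m$, and let $x$ be the random next value. Choose $a\in[0,1]$ so that

$$\psi=\frac{x-a}{D_a(x)}$$

has mean zero. Such an $a$ exists by continuity, since $\psi\ge0$ at $a=0$ and $\psi\le0$ at $a=1$.

We have $\sqrt{1-\psi^2}=H(x)/D_a(x)$ and $\mathbb E[\psi x]=\mathbb E[\psi(x-a)]$. Therefore

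$$\mathbb E\big[\psi x+\sqrt{1-\psi^2}\,H(x)\big]=\mathbb ED_a(x)\ge\ell_a(m)\ge H(m), \tag{12}$$

$$\mathbb E[\psi x]=\mathbb E[\psi^2D_a(x)]\ge\frac\eta2\,\mathbb E\psi^2. \tag{13}$$

**Iteration.** Make this choice at every prefix to define $\psi_t$. Set

$$b_0=1,\qquad d_t=b_{t-1}\psi_t,\qquad b_t=b_{t-1}\sqrt{1-\psi_t^2}.$$

Then $\sum_td_t^2=1-b_T^2\le1$ and $\alpha_t=\mathbb E[d_tM_t]$. Equation (13) and $0\le b_{t-1}\le1$ prove the first part of Eq. (11).

Equation (12) gives

$$\alpha_t\ge\mathbb E[b_{t-1}H(M_{t-1})]-\mathbb E[b_tH(M_t)].$$

Sum over $t$ and use $H(0)=H(1)=\kappa\eta$. This yields $\sum_t\alpha_t\ge H(s)-\kappa\eta=\kappa s(1-s)$. □

### A.6 From scores to strong couplings

The scores define a density with the correct next-token marginals. For two lanes it is nonnegative. For more lanes it may be negative, and we repair it at a cost smaller in order than the gain.

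Take $J\ge2$ lanes sharing a decoder with $0<s<1$, and let $d^i_t$ be lane $i$'s scores. Put

$$L=\binom J2,\qquad \kappa=1-\eta,\qquad A=\sum_t\alpha_t^2\ \ge\ \frac{\kappa^2s^2f^2}{T}.$$

The inequality follows from Eq. (11) and Cauchy–Schwarz. For $0<\gamma\le1$, define

$$U^{ij}_t=\sum_{u\le t}d^i_ud^j_u,\qquad Z_t=1-\gamma\sum_{i<j}U^{ij}_t.$$

The pathwise budget gives $|U^{ij}_t|\le1$, so $|Z_t|\le1+L$.

For any lane $r$, each product $d^i_td^j_t$ contains a centered factor from another lane. Thus

$$\mathbb E_Q[Z_t\mid\mathcal F_{t-1},X^r_t]=Z_{t-1}. \tag{14}$$

Let $G=\mathbf 1\{N\ge1\}$. Independence under $Q$ gives $\mathbb E_Q[d^i_td^j_t(1-G)]=\alpha_t^2f^{J-2}$. Since $\mathbb E_QZ_T=1$,

$$\mathbb E_Q[Z_TG]=1-f^J+\gamma LAf^{J-2}. \tag{15}$$

**Two lanes.** For $J=2$ and $\gamma=1$, every $Z_t$ is nonnegative. By Eq. (14), the law with density $Z_T$ relative to $Q$ is a strong coupling. Letting $\eta\to0$ in the resulting bound proves

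$$C-(1-f^2)\ge s^2f^2/T. \tag{16}$$

**More lanes.** Let $\tau$ be the first round with $Z_t<0$, or infinity if there is none.

**Lemma 3 (Repair).** $C\ge\mathbb E_Q[Z_TG]-(J+1)(1+L)\,Q(\tau\le T)$.

*Proof.* Let $V_t\in[0,1]$ be the optimal strong success probability from the history after round $t$. Thus $V_0=C$ and $V_T=G$. We first show that, at every history $h$ with $z=Z_{t-1}(h)\ge0$,

$$zV_{t-1}(h)\ge\mathbb E_Q[Z_t^+V_t-JZ_t^-\mid h]. \tag{17}$$

Consider the signed measure $\mu(y)=Z_t(h,y)\,Q(y\mid h)$ on joint next tokens. By Eq. (14), its marginals are $zq_r$, where $q_r$ is lane $r$'s next-token law. Let $\varepsilon$ be the mass of $\mu^-$. The marginals of $\mu^+$ are $zq_r+\zeta_r$, where each $\zeta_r$ is nonnegative with mass $\varepsilon$.

If $z=0$, then $\mu^+$ has mass $\varepsilon$, and Eq. (17) is immediate. Otherwise multiply $\mu^+(y)$ by

$$\prod_r\frac{zq_r(y_r)}{zq_r(y_r)+\zeta_r(y_r)}.$$

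Each factor lies in $[0,1]$ and by itself would remove mass $\varepsilon$. Their product therefore removes at most $J\varepsilon$. The new marginals are at most $zq_r$.

The marginal deficits all have the same mass. If that mass is positive, add the product of the deficits, rescaled to have that mass. Dividing by $z$ now gives a coupling of the $q_r$. Using it as the next-round kernel proves Eq. (17).

Take expectations in Eq. (17) on the event $\{\tau\ge t\}$:

$$\mathbb E_Q[Z_{t-1}V_{t-1};\tau>t-1]\ge\mathbb E_Q[Z_tV_t;\tau>t]-J\,\mathbb E_Q[Z_t^-;\tau=t].$$

Summing over $t$ gives

$$C\ge\mathbb E_Q[Z_TG;\tau>T]-J(1+L)\,Q(\tau\le T).$$

Removing the restriction $\tau>T$ costs at most a further $(1+L)\,Q(\tau\le T)$. □

**Lemma 4 (Gain from all pairs).** *For $J\ge2$ lanes sharing a decoder with $0<s<1$, and for $0<\eta\le1/2$,*

$$C-(1-f^J)\ \ge\ (1-\eta)^3\binom J2\frac{s^2f^J}{T}-\frac{J^{15}}{\eta^7\,T^{3/2}}.$$

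*Proof.* Set $\delta=\kappa^3s^2f^2/T$ and $\gamma=\delta/A$. Then $\gamma\le1-\eta$ and $\delta\le1/T$. Equation (15) gives the main term, so it remains to bound $Q(\tau\le T)$.

Let $E_{ij}$ be the event that $\gamma\max_t|U^{ij}_t|>\eta/L$. If at most one of these events occurs, then for every $t$,

$$\gamma\sum_{i<j}U^{ij}_t\le(1-\eta)+\eta=1.$$

Hence $\tau\le T$ requires two of them.

Write $v_t=\mathbb Ed_t^2$. Equation (11) gives $\sum_tv_t^2\le4A/\eta^2$, and therefore $\max_tv_t\le2\sqrt A/\eta$.

Condition on the complete paths of all lanes other than $j$. Then $U^{ij}$ is a martingale in lane $j$'s filtration, with terminal second moment $\sum_tv_t(d^i_t)^2$. Doob's maximal inequality and the pathwise budget give

$$Q(E_{ij}\mid\text{lanes other than }j)\le\frac{\gamma^2L^2}{\eta^2}\sum_tv_t(d^i_t)^2\le\frac{2L^2\sqrt\delta}{\eta^3}.$$

Averaging the middle expression instead gives $Q(E_{ij})\le4L^2\delta/\eta^4$.

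Given two distinct pairs, choose a lane that belongs only to the second and condition on all other lanes. The two events occur together with probability at most $8L^4\delta^{3/2}/\eta^7$. There are at most $L^2/2$ choices of two pairs, so

$$Q(\tau\le T)\le4L^6\eta^{-7}T^{-3/2}.$$

Apply Lemma 3 and use $4(J+1)(1+L)L^6\le J^{15}$. □

### A.7 Uniform bounds for shared decoders

Grouping lanes removes the dependence of the error term on $K$.

*Proof of Theorem 2.* **Grouping.** Form $J\le K$ groups of $k=\lfloor K/J\rfloor$ lanes. Regard $k$ independent lanes as one decoder with vector-valued tokens, which succeeds if any member does. Its success probability is $\sigma=1-f^k$.

A strong coupling of the groups satisfies Eq. (1) for each original lane. Run the leftover lanes independently of everything else. The gain for the full batch is then $f^{K-Jk}$ times the gain for the groups.

**Part (i).** Apply Eq. (16) to $J=2$ groups to obtain the lower bound in Eq. (3). Proposition 1 gives the upper bound.

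If $\lambda\le1$, then $f^K\ge(1-1/K)^K\ge1/4$. Since $\lfloor K/2\rfloor\ge K/3$, we also have $\sigma\ge1-e^{-\lambda/3}\ge\lambda/4$. These inequalities give the stated constants.

**Part (ii).** Fix $J$ and $\eta$. Applying Lemma 4 to the groups gives

$$T\,\Gamma_{K,T}(s)\ge(1-\eta)^3\binom J2\sigma^2f^K-\frac{J^{15}}{\eta^7\sqrt T}.$$

Here $\sigma\to1-e^{-\lambda_0/J}$ and $f^K\to e^{-\lambda_0}$. Take the lower limit, then let $\eta\to0$ and $J\to\infty$. The result is $\lambda_0^2e^{-\lambda_0}/2$.

For the hazard decoder, $KTp\to\lambda_0$ and $Kp\to0$. Therefore

$$T\log\frac{1-Kp}{(1-p)^K}=-T\Big(\binom K2p^2+O(K^3p^3)\Big)=-\frac{\lambda_0^2+o(1)}{2T}.$$

Its gain $f^K-(1-Kp)^T$ is consequently $(\lambda_0^2e^{-\lambda_0}+o(1))/(2T)$. This proves Eq. (4).

**Part (iii).** Taking $s=1/K$ gives $R_{K,T}\le\rho_K+\Gamma_{K,T}(1/K)$. Part (ii) then gives the upper bound in Eq. (5).

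For the lower bound, take any sequence with $K,T\to\infty$, and choose instances whose ratios are within $T^{-2}$ of $R_{K,T}$. By the upper bound, these ratios have upper limit at most $1-1/e$.

Each ratio is at least $(1-e^{-\lambda})/\min\{1,\lambda\}$. This function strictly decreases on $(0,1]$, strictly increases on $[1,\infty)$, and equals $1-1/e$ at one. Hence $\lambda\to1$.

Since $1-f^K\ge\rho_KW$ and $W\le1$, part (ii) yields

$$R_{K,T}+T^{-2}\ge\rho_K+\Gamma_{K,T}(s)=\rho_K+\frac{1+o(1)}{2eT}.$$

For fixed $T$, Theorem 1 gives $R_{K,T}\ge\rho_T$. The hazard decoder with $s=1/K$ has $Kp\to1/T$, so its ratio tends to $\rho_T$. For fixed $K$, Theorem 1 and Proposition 1 give $\rho_K\le R_{K,T}\le\rho_K+1/(2T)$. □

### A.8 Two-step decoders

With a shared decoder, all lanes can use the same two-point component in the first round. The problem then reduces to two scalar parameters.

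*Proof of Proposition 2.* Put $\omega=K/(K-1)\le2$. Decompose the law of $M_1$ into laws with mean $s$ and at most two atoms, as in Lemma 1. Draw one component for the whole batch. It suffices to bound the relative loss for each component.

By Eq. (10), the final round can achieve success probability $\min\{1,\Sigma\}$, where $\Sigma=\sum_rM^r_1$. A one-point component therefore causes no loss.

Otherwise, let the component have atoms $a<b$, with mass $\pi$ at $b$. Write $K\pi=j+u$, where $j$ is an integer and $0\le u<1$. Assign value $b$ to a uniformly chosen set of lanes, of size $j+1$ with probability $u$ and size $j$ otherwise. Each lane has the required marginal.

The sum $\Sigma$ has mean $\lambda$. Its possible values are $\ell=Ka+j(b-a)$ and $\ell+b-a$. There is no loss unless they lie strictly on opposite sides of one. In that case write them as $1-y$ and $1+x$, with $x,y>0$. The loss is

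$$W-\mathbb E\min\{1,\Sigma\}=\min\{ux,(1-u)y\}.$$

The mean $\lambda=\ell+u(x+y)$ equals one at $u_0=y/(x+y)$. For $u\le u_0$, the relative loss is $ux/(\ell+u(x+y))$, which is nondecreasing in $u$. For $u\ge u_0$, it is $(1-u)y$, which is decreasing. The relative loss is thus at most $xy/(x+y)$.

We now use $0\le a<b\le1$.

- If $j=0$, then $a=(1-y)/K$ and $x+y\le1-a$. Rearranging gives $\omega x+y\le1$.
- If $j\ge1$, then $x+y=b-a\le\ell=1-y$. This gives $x+\omega y\le1$.

In either case, Cauchy–Schwarz yields $1/x+1/y\ge(1+\sqrt\omega)^2$. The relative loss is at most $(1+\sqrt\omega)^{-2}$.

For the hazard decoder with $s=1/K$ and $T=2$, we have $W=1$ and $p=1-\omega^{-1/2}$. Then $1-Kp=1/(1+\sqrt\omega)$, and Proposition 1 shows that the bound is attained. □
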